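# IDENTIFYING REWARD FACTORS FROM ANONYMOUS COMPARISONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized reward models explain disagreement by giving each user their own weights on $K$ shared reward factors. The factors are normally learned by linking many comparisons to the same user, but preference data often record only which item won. We show that user identities are unnecessary, even when no item features are available. If the factors vary richly across items and the weights are nonnegative, pooled win probabilities determine the number of factors, their span, and the entire distribution of user rewards. For signed weights, the only ambiguity is a subpopulation that is its own mirror image. For fixed $K$, a polynomial time algorithm recovers the factor scores of all $n$ items, up to a common affine map, from $m$ anonymous comparisons with error $\widetilde O(\sqrt{n/m})$. This rate is optimal up to logarithmic factors, even among estimators that see every respondent's weights. We then study when the individual factors can be estimated. Anchor users identify them, but the minimax error under anchors is of order $1/\log^2 n$, and a bounded number of linked comparisons per user does not improve it. Sparse populations whose supports separate the factors give error $\widetilde O(\sqrt{n/m})$ with no anchors. The resulting dictionary supports sparse elicitation of new users.

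## 1 INTRODUCTION

A single reward function cannot describe people who disagree. Personalized reward models therefore learn several shared factors and fit a weight vector to each user (Bose et al., 2025; Shenfeld et al., 2025). Anonymous (2027) showed when such factors have a definite meaning. If every user's comparison probabilities are known exactly and every factor has a specialist, called an anchor, then the factors are the extreme rays of the cone of user rewards. A new user's sparse weights can then be elicited with few questions. That result needs complete information about individual users, and it leaves recovery from finite samples open.

We ask what can be learned when nothing is known about any individual. Each record names two items and a winner. The respondent is an unobserved draw from the population, and the items have no observed features. Such data reveal only the average of the users' comparison probabilities, which we call the pooled kernel. Averaging is known to hide heterogeneity in several models (Siththaranjan et al., 2024; Chidambaram et al., 2025; Ge et al., 2026).

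In the factor model with rich items, it hides almost nothing. The pooled kernel is an unknown function of the difference between two unknown factor vectors. We prove that every change of item coordinates that preserves this form is affine. The kernel thus determines the reward space, and then the population up to exactly opposed pairs of users. Nonnegative weights exclude such pairs. The nonnegativity that Anonymous (2027) uses to form a reward cone therefore also makes user identities redundant.

This rigidity is stable under noise, which gives a nearly optimal estimator of the reward space. Locating the factors within that space is a separate statistical problem. Anchors locate them through the boundary of the population, which noisy answers resolve very slowly. Sparsity locates them through polynomial equations, which can be checked with finitely many moments.

**Contributions.** (i) We characterize the factor models that share a pooled kernel. The population is identified exactly when it has no mirrored part. There may be infinitely many user types, and the factors may be arbitrary measurable functions that satisfy a richness condition (Theorem 1).

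(ii) For fixed $K$, we recover the reward space in polynomial time from polylogarithmically many anonymous comparisons per item. A lower bound shows that anonymity costs at most logarithmic factors in the error (Theorem 2).

(iii) We give finite sample guarantees for the dictionary itself. Separating sparse supports yield a nearly optimal polynomial rate, while anchors yield a sharp logarithmic rate (Theorem 3). Both lead to a guarantee for eliciting new users (Corollary 1).

## 2 RELATED WORK

**Heterogeneous preferences from few comparisons.** Siththaranjan et al. (2024) show that pooled comparisons need not determine average utility. Chidambaram et al. (2025) obtain identification from ternary choices, and Aiyer & Shao (2026) study repeated comparisons. With known item embeddings, Ge et al. (2026) show that two comparisons per voter identify the voter distribution and that one does not. Their counterexample is a mirrored population. Without embeddings, Oh & Shah (2014) learn finite mixtures from several linked comparisons per user. Zhang et al. (2022) prove that pooled comparisons identify a generic mixture of two Bradley–Terry models on at least five items. We require rich items and allow any number of components.

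**Random coefficients and latent positions.** When item attributes are observed, Fox et al. (2012) identify a mixed logit model by reading moments from derivatives of choice probabilities. The reflection ambiguity of binary choice, and its removal by a half-space condition, are also known in that setting (Ichimura & Thompson, 1998; Gautier & Kitamura, 2013). We use both ideas after recovering the attributes. Recovery of a single utility scale under an unknown link goes back to Debreu (1958). Latent position methods treat unknown links that decrease with distance (Arias-Castro et al., 2018; Giraud et al., 2021), whereas our link is an unknown function of a vector difference. Our rigidity proof adapts the classical argument that the orthogonal Lie algebra has zero first prolongation (Kobayashi, 1972). Its stable version follows the compactness proof of Korn's inequality.

**Identifiability of dictionaries.** Anchors come from separable nonnegative factorization (Donoho & Stodden, 2003; Arora et al., 2012). Our condition on supports is the singleton intersection property, which Garfinkle & Hillar (2019) use when each sparse signal is observed with small error. The use of vanishing polynomials follows Vidal et al. (2005). Logarithmic rates are familiar in support estimation under additive noise (Brunel et al., 2021), and our lower bound uses Chebyshev moment matching as in Wu & Yang (2019).

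## 3 IDENTIFICATION OF ANONYMOUS REWARD MODELS

Let $(\mathcal T,\mu)$ be a probability space of items. A model $\theta=(K,f,\nu)$ consists of a measurable dictionary $f:\mathcal T\to\mathbb R^K$ and a compactly supported distribution $\nu$ of loadings $w\in\mathbb R^K$. A user with loading $w$ has reward $w\cdot f$ and answers according to the Bradley–Terry model. With $\sigma(t)=1/(1+e^{-t})$, the pooled link and pooled kernel are

$$p_\nu(x)=\int\sigma(w\cdot x)\,d\nu(w),\qquad P_\theta(\tau,\tau')=p_\nu\big(f(\tau)-f(\tau')\big).$$

Following Anonymous (2027), a model is *compositional* if its factors are centered with unit variance and its loadings are nonzero, nonnegative, and span $\mathbb R^K$. The scale $\mathbf 1\cdot w$ may differ across users. A compositional model is *anchored* if the closed convex cone generated by its loadings is the whole orthant.

**Assumption 1 (Rich items).** *The law of $f(\tau)$ is not concentrated on a set of Lebesgue measure zero.*

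For example, it suffices that some positive fraction of the items have factor scores with a joint density.

### 3.1 Identification from the pooled kernel

**Definition 1 (Mirrored users).** *Let $\nu^-$ be the law of $-w$. The odd part of the population is the signed measure $\omega_\nu=\nu-\nu^-$. The population is unmirrored if $\nu$ and $\nu^-$ are mutually singular.*

Every compositional population is unmirrored, and the support of its odd part spans $\mathbb R^K$.

**Theorem 1 (Identification without user identities).** *Let $\theta=(K,f,\nu)$ satisfy Assumption 1, and suppose the support of $\omega_\nu$ spans $\mathbb R^K$. Let $\tilde\theta=(\tilde K,\tilde f,\tilde\nu)$ be any model with $\tilde K\le K$.*

**(i) Reward space.** *We have $P_{\tilde\theta}=P_\theta$ almost everywhere if and only if $\tilde K=K$ and there are an invertible matrix $M$ and a vector $b$ such that*
$$\tilde f=Mf+b\ \text{ almost everywhere},\qquad \omega_{\nu'}=\omega_\nu,$$
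*where $\nu'$ is the law of $M^\top\tilde w$ for $\tilde w\sim\tilde\nu$.*

**(ii) Population.** *If $\nu$ is unmirrored, then $\nu'=\nu$ in (i). Otherwise, a different population has the same pooled kernel with the same dictionary.*

**(iii) Dictionary.** *If both models are compositional and anchored and have the same pooled kernel, then $M$ is a permutation matrix and $b=0$.*

In (i) and (ii), the competing model needs neither rich items nor nonnegative loadings. If it satisfies the same hypotheses as $\theta$, the restriction $\tilde K\le K$ can be dropped by symmetry. Thus the pooled kernel identifies $K$ and the distribution of reward functions among all compositional models with rich items. In particular, it identifies the reward cone on which the analysis of Anonymous (2027) rests. The reward space remains identified when users have different unknown analytic links (Remark 1 in Appendix B).

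### 3.2 Rigidity of the pooled kernel

Translating all items in a competing coordinate system leaves its kernel unchanged. In the true coordinates, such a translation is a vector field $v$ satisfying

$$\nabla p_\nu(z-z')\cdot\big(v(z)-v(z')\big)=0. \tag{1}$$

The solutions form a finite dimensional space that is closed under differentiation, and we show that they are polynomials. A linear solution preserves $\omega_\nu$, so it also preserves a positive definite quadratic form. This excludes solutions of higher degree. Since translations commute, it also excludes rotations. The two coordinate systems therefore have the same translations and differ by an affine map.

## 4 RECOVERY FROM FINITE SAMPLES

Draw $n$ items independently from $\mu$ and write $z_i=f(\tau_i)$. These scores are unobserved. The data are $m$ independent records $(I,J,y)$, where $(I,J)$ is uniform on $[n]^2$ and $y$ is Bernoulli with mean $P_{IJ}=p_\nu(z_I-z_J)$.

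**Assumption 2 (Regular compositional model).** *The model is compositional, and the following hold for a known $\kappa\ge1$. The law of $f$ is supported on an unknown convex body $\Omega$ and has density at least $1/\kappa$ there. The body contains a ball of radius $1/\kappa$ and lies in $\{|z|\le\kappa\}$. The loadings satisfy $1/\kappa\le\mathbf 1\cdot w\le\kappa$ and $\mathbb E\,ww^\top\succeq I/\kappa$.*

The estimators know $K$. Positive constants $c,C$ depend only on $K$ and $\kappa$ and may change between occurrences. We take $n$ sufficiently large in terms of these parameters and assume

$$n(\log n)^{4K+7}\le m\le n^2,\qquad \varepsilon_n:=\sqrt{n/m}\,(\log n)^{2K+3}.$$

### 4.1 Estimation of the reward space

A *fit* consists of scores $\tilde z_1,\dots,\tilde z_n\in\mathbb R^K$ and a population $\tilde\nu$. It is *$R$-bounded* if its scores and loadings have norm at most $R$. Its *residual* is $\max_{i,j}|p_{\tilde\nu}(\tilde z_i-\tilde z_j)-P_{ij}|$.

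Proposition 2 in Appendix C shows that a bounded fit with small residual is close to an affine copy of the truth. Algorithm 1 uses this fact to improve a coarse fit by linear programming. Its constants $\delta_0,R,C_1$ depend only on $K$ and $\kappa$.

**Algorithm 1: Factor recovery from anonymous comparisons**

1. Compute an estimate $\hat P$ with entrywise error at most $\delta_*=C\sqrt{n/m}\,(\log n)^{2K+1/2}$, as in Lemma 4.
2. Select a maximal set of items whose rows in $\hat P$ are more than $\delta_0/10$ apart in maximum norm. By finite search, find a $\kappa$-bounded fit that matches $\hat P$ on these items within $\delta_0/4$. Give each item the score of the selected item with the nearest row. Call the result $(z^0,\nu^0)$.
3. For $t=0,1,\dots$, while $\delta_t:=(3/4)^t\delta_0>12\delta_*$, set
$$\eta_t=C_1\delta_t\log^4(1/\delta_t),\qquad x_{ij}=z^t_i-z^t_j,\qquad g_{ij}=\nabla p_{\nu^t}(x_{ij}).$$
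Over vectors $u_i$ and distributions $\nu'$ on $n^{-1}\mathbb Z^K\cap\{|w|\le R\}$, minimize
$$\max_{i,j}\big|p_{\nu'}(x_{ij})+g_{ij}\cdot(u_i-u_j)-\hat P_{ij}\big|$$
subject to $\|u_i\|_\infty\le\eta_t$ and $\|\nabla p_{\nu'}(x_{ij})-g_{ij}\|_\infty\le\eta_t$ for all $i,j$. Set $z_i^{t+1}=z_i^t+u_i$ and $\nu^{t+1}=\nu'$.
4. Return the last fit $(\hat z,\hat\nu)$.

**Theorem 2 (Recovery of the reward space).** *Let Assumption 2 hold.*

**(i) Upper bound.** *For fixed $K$ and $\kappa$, Algorithm 1 runs in time polynomial in $n$. With probability at least $1-1/n$, there are $M,b$ with $\|M\|,\|M^{-1}\|\le C$ such that*
$$\max_i|\hat z_i-Mz_i-b|\le C\varepsilon_n$$
*and, for every $k\ge0$,*
$$\sup_{x\in\Omega-\Omega}\big|\nabla^k[p_{\hat\nu}(Mx)-p_\nu(x)]\big|\le C_k\,\varepsilon_n(\log n)^{2k}.$$

**(ii) Lower bound.** *For every model satisfying Assumption 2 and every estimator with values $\hat z_i\in\mathbb R^K$, with probability at least $c$,*
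$$\inf_{T\text{ affine}}\ \max_i|T(\hat z_i)-z_i|\ge c\sqrt{n/m}.$$
*This holds even if every record includes the loading of its respondent.*

The pooled link is an unknown function of $K$ variables, but the polynomial part of the rate does not depend on $K$.

### 4.2 Estimation of the dictionary

Theorem 2 leaves the basis undetermined. We measure recovery of the factors themselves by

$$d_{\rm perm}(\hat f,f)=\min_{\pi}\max_{i,k}\big|\hat f_{\pi(k)}(\tau_i)-f_k(\tau_i)\big|,$$

where $\pi$ ranges over permutations.

**Definition 2 (Separating sparse population).** *Let $1\le s<K$. A population is $s$-separating if every loading has at most $s$ nonzero entries and there is a family $\mathcal S$ of $s$-element subsets of $[K]$ with two properties. First, for all $j\ne k$, some $S\in\mathcal S$ contains $k$ but not $j$. Second, for all $S\in\mathcal S$ and all unit vectors $u_0,\dots,u_s\in\mathbb R^S$,*
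$$\mathbb E\Big[\prod_{k\in S}w_k^2\ \prod_{a=0}^s(u_a\cdot w_S)^2\Big]\ge1/\kappa. \tag{2}$$

Condition (2) holds for some $\kappa$ exactly when the users with support $S$ do not lie on $s+1$ hyperplanes through the origin of $\mathbb R^S$. Having $s^2$ user types in general position is enough. The $K$ cyclic intervals of length $s$ provide one valid family $\mathcal S$. Every user may have nearly equal weights on $s$ factors, so no user needs to resemble an anchor.

Some separation is necessary. If all supports containing $k$ also contain $j$, the basis change $w_j\mapsto w_j+w_k$ preserves nonnegativity and every support.

**Theorem 3 (Rates under sparsity and under anchors).** *Let Assumption 2 hold with $K\ge2$.*

**(i) Sparse populations.** *If the population is $s$-separating with $s$ known, a polynomial time estimator satisfies, with probability at least $1-2/n$,*
$$d_{\rm perm}(\hat f,f)\le C\varepsilon_n(\log n)^{8s+6}.$$

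**(ii) Anchored populations.** *If every coordinate axis has $\nu$-mass at least $1/\kappa$, an estimator satisfies, with probability at least $1-2/n$,*
$$d_{\rm perm}(\hat f,f)\le C/\log^2(1/\varepsilon_n).$$

**(iii) Lower bound for anchors.** *Let $\kappa$ be sufficiently large in terms of $K$. Suppose each of $m$ users answers $\ell\ge1$ random comparisons under a persistent identity. For every estimator, some model in the class of (ii) gives, with probability at least $1/4$,*
$$d_{\rm perm}(\hat f,f)\ge c/(\ell+\log m)^2.$$

When $m\ge n^{1+a}$ for a fixed $a>0$, the minimax rate under anchors is therefore $1/\log^2 n$. For bounded $\ell$, error $\varepsilon$ requires at least $\exp(c/\sqrt\varepsilon)$ users as $\varepsilon\to0$. This remains true when the reward space is known. The difficulty is distinguishing a specialist from users who are almost specialists.

### 4.3 Elicitation after extraction from anonymous data

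We use Theorem 2(i) of Anonymous (2027) in the following form. A new user has scale at least $\beta_-$ and $s'$ active factors, each with normalized weight at least $\Delta$. Suppose that each group $G$ in a dyadic partition tree of $[K]$ has an item pair whose estimated contrast is within $\eta_1$ of $\gamma(\mathbf 1_G-\frac\Delta2\mathbf 1)$. Suppose also that all estimated contrasts are within $\eta_2$ of the true ones. Both errors are in maximum norm. If
$$b_0:=\sigma\big(\beta_-(\gamma\Delta/2-\eta_1-\eta_2)\big)-\tfrac12>0,$$
then their algorithm CS-Elicit finds the support with probability at least $1-\delta$ using $O\big(s'\log K\cdot b_0^{-2}\log(\log K/(\Delta\delta))\big)$ comparisons.

**Corollary 1 (Complete pipeline).** *Let $\gamma=1/(\kappa\sqrt K)$. Suppose the bound in Theorem 3(i) or (ii) applies and is at most $\gamma\Delta/32$, and $(\log n)^{-3}\le\gamma\Delta/16$. With probability at least $1-3/n$ over the training data, this guarantee holds on the estimated dictionary with $b_0\ge\sigma(\beta_-\gamma\Delta/4)-\frac12$.*

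The new user may be sparser than everyone in the training population. A dictionary made from extreme users cannot represent such a person (Anonymous, 2027, Proposition 1).

## 5 CONCLUSION

With rich items and nonnegative loadings, anonymous comparisons identify the reward space and the population that uses it. The reward space can be estimated almost as accurately as if each respondent's weights were observed. The individual factors can be estimated at a comparable rate when sparse supports separate them, while anchors alone give a logarithmic rate.

These results are theoretical, and the estimation guarantees treat $K$ as fixed. Their constants come from compactness and are not explicit, and the exponent of the running time depends on $K$. Polynomial dependence on $K$, and comparisons restricted to a few responses per prompt, remain open.

## A ANALYTIC PRELIMINARIES

We use three standard facts.

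- A real analytic function on a connected open set vanishes identically if it vanishes on a set of positive measure.
- *Bernstein's theorem.* A function that is holomorphic and bounded by one on a complex neighborhood of a compact interval has degree $d$ polynomial approximations with uniform error $Ce^{-cd}$ on the interval. The constants depend only on the interval and the neighborhood (Trefethen, 2013, Chapter 8).
- *Markov's inequality.* On a convex body containing a ball of radius $r$, a real polynomial $q$ of degree $d$ satisfies $\sup|\nabla q|\le(2d^2/r)\sup|q|$ (Wilhelmsen, 1974).

**Lemma 1 (Properties of the pooled link).** *Let $\nu$ be supported in $\{|w|\le R\}$ and write $p=p_\nu$.*

*(a) The function $p$ is holomorphic and bounded by one on $\{|\operatorname{Im}x|<\pi/(2R)\}$. Moreover, $p$ and $\omega_\nu$ determine each other.*

*If the support of $\omega_\nu$ spans $\mathbb R^K$, the following also hold.*

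*(b) If $B:\mathbb R^K\times\mathbb R^K\to\mathbb R^K$ is symmetric and bilinear, and $\nabla p(x)\cdot B(y,x)=0$ for all $x,y$, then $B=0$.*

*(c) No nonzero $h\in\mathbb C^K$ satisfies $h\cdot\nabla p\equiv0$, and $p$ has no nonzero real period.*

*Proof.* (a) For $|\operatorname{Im}t|\le\pi/2$ we have $\operatorname{Re}e^{-t}\ge0$, so $|\sigma(t)|\le1$. The expansion
$$\sigma(t)-\tfrac12=\sum_{j\ge0}\frac{2t}{t^2+(2j+1)^2\pi^2}$$
shows that
$$|\sigma^{(k)}(0)|/k!\ge2\pi^{-k-1}\qquad\text{for odd }k. \tag{3}$$
Since $\nabla^kp(0)=\sigma^{(k)}(0)\,\mathbb E\,w^{\otimes k}$, the link determines the odd moments of $\omega_\nu$. Its even moments vanish, and a compactly supported signed measure is determined by its moments. Conversely, $p(x)-\frac12=\frac12\int(\sigma(w\cdot x)-\frac12)\,d\omega_\nu$.

(b) Fix $y$ and put $A=B(y,\cdot)$. Then $p(e^{tA}x)=p(x)$ for all $t$ and $x$. By (a), the maps $e^{tA^\top}$ preserve $\omega_\nu$, and hence its total variation measure $|\omega_\nu|$. The positive definite matrix $Q=\int ww^\top d|\omega_\nu|$ therefore satisfies $A^\top Q+QA=0$. The form $(y,x,u)\mapsto u^\top QB(y,x)$ is symmetric in its first two arguments and antisymmetric in its last two. Applying these two swaps in turn three times shows that it equals its negative. Thus $B=0$.

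(c) For real $h$, apply (b) to $B(y,x)=y_1x_1h$. For complex $h$, take real and imaginary parts. If $h$ is a real period, letting the integer $j\to\infty$ in $p(x)=p(x+jh)$ gives
$$p(x)=\nu(w\cdot h>0)+\int_{w\cdot h=0}\sigma(w\cdot x)\,d\nu.$$
Hence $h\cdot\nabla p\equiv0$ and $h=0$. ∎

**Lemma 2 (From samples to derivatives).** *Let $D\subset\mathbb R^d$ be a convex body of diameter at most $a$ that contains a ball of radius $1/a$. Let $g$ be real on $D$, and holomorphic with $|g|\le2$ on its complex $r$-neighborhood. If $L\ge1$ and $X\subset D$ is a $c/L^2$-net of $D$, then*
$$\sup_D|\nabla^kg|\le C_kL^{2k}\big(\sup_X|g|+e^{-L}\big)\qquad(k\ge0).$$
*Here $c$ depends only on $d,a,r$, and $C_k$ also depends on $k$.*

*Proof.* Put $S=\sup_D|g|$ and $\lambda=\min\{1,r/(4a)\}$. For $x\in D$, the body $D_x=x+\lambda(D-x)$ lies in $D$, is within $r/4$ of $x$, and contains a ball of radius $\lambda/a$. By Cauchy's estimates on lines through $x$, the Taylor polynomial of $g$ at $x$ of degree $\lceil L\rceil+k$ has error at most $Ce^{-L}$ on $D_x$. Applying Markov's inequality $k$ times to this polynomial gives
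$$|\nabla^kg(x)|\le C_kL^{2k}(S+e^{-L}).$$
The case $k=1$ gives $S\le\sup_X|g|+cC(S+e^{-L})$. Choose $c$ so that $cC\le1/2$. ∎

## B PROOF OF IDENTIFICATION

In Lemma 3 and Proposition 1, $p$ is any real analytic function on $\mathbb R^K$ satisfying Lemma 1(b) and (c). On a nonempty open convex set $U$, call an analytic field $v$ a *motion* if it satisfies (1), with link $p$, for all $z,z'\in U$.

**Lemma 3 (Local rigidity).**

*(a) Every motion is affine, and its linear part $A$ satisfies $\nabla p(x)\cdot Ax\equiv0$.*

*(b) If every first partial derivative of an analytic map $v:U\to\mathbb R^K$ is a motion, then $v$ is affine.*

*(c) Let $\psi:U\to\mathbb R^K$ be analytic with invertible Jacobian. If $\tilde p(\psi(z)-\psi(z'))=p(z-z')$ on $U^2$ for a differentiable $\tilde p$, then $\psi$ is affine.*

*Proof.* (a) Let $V$ be the space of complex valued motions, and fix $z_0\in U$. By Lemma 1(c) and analyticity, there are $l_1,\dots,l_K\in U$ for which the vectors $\nabla p(z_0-l_a)$ form a basis. A motion that vanishes at every $l_a$ vanishes near $z_0$ by (1), and hence on $U$. Thus $\dim V\le K^2$.

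Applying $\partial_{z_j}+\partial_{z'_j}$ to (1) shows that $V$ is closed under the commuting operators $\partial_j$. If one of them had a nonzero eigenvalue, they would have a common eigenvector $e^{\lambda\cdot z}h$ with $\lambda,h\ne0$. Equation (1) would become
$$\big(h\cdot\nabla p(z-z')\big)\big(e^{\lambda\cdot z}-e^{\lambda\cdot z'}\big)=0,$$
contrary to Lemma 1(c). Each $\partial_j$ is therefore nilpotent on $V$, so every motion is a polynomial.

For an affine motion with linear part $A$, equation (1) gives $\nabla p(x)\cdot Ax=0$ near zero, and hence everywhere. Suppose a motion has degree at least two. Differentiating and taking a real or imaginary part gives a real motion $u$ of degree exactly two. Put $B=D^2u\neq0$. For each $y$, the motion $\partial_yu$ has linear part $B(y,\cdot)$. This contradicts Lemma 1(b).

(b) By (a), $B=D^2v$ is constant and satisfies the hypothesis of Lemma 1(b).

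(c) Put $v_j(z)=D\psi(z)^{-1}e_j$. Differentiating the identity in $z$ and in $z'$ gives
$$\nabla p(z-z')\cdot v_j(z)=(\partial_j\tilde p)(\psi(z)-\psi(z'))=\nabla p(z-z')\cdot v_j(z').$$
Each $v_j$ is thus a motion, with some linear part $A_j$. Symmetry of the second derivatives of a local inverse of $\psi$ gives $A_jv_k(z_0)=A_kv_j(z_0)$. The vectors $v_j(z_0)$ form a basis, so $B(v_j(z_0),x)=A_jx$ defines a symmetric bilinear map. Part (a) and Lemma 1(b) give $B=0$. Hence $D\psi$ is constant. ∎

**Proposition 1 (Global rigidity).** *Let $\tilde K\le K$, and let $\tilde p$ be real analytic on $\mathbb R^{\tilde K}$. Let $\Gamma\subset\mathbb R^K\times\mathbb R^{\tilde K}$ be closed, with first projection $Z$ of positive Lebesgue measure. Suppose*
$$p(z-z')=\tilde p(\tilde z-\tilde z')\qquad\text{for all }(z,\tilde z),(z',\tilde z')\in\Gamma.$$
*Then $\tilde K=K$, and there are an invertible $M$ and a vector $b$ with $\tilde z=Mz+b$ on $\Gamma$ and $\tilde p(Mx)=p(x)$ for all $x$.*

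*Proof.* Fix $z_0\in Z$. Since $Z$ has positive measure, Lemma 1(c) provides $K$ points $(l_a,\tilde l_a)\in\Gamma$ for which the vectors $\nabla p(z_0-l_a)$ form a basis. Define maps into $\mathbb R^K$ by
$$\Phi(z)=\big(p(z-l_a)\big)_a,\qquad\tilde\Phi(\tilde z)=\big(\tilde p(\tilde z-\tilde l_a)\big)_a.$$
On $\Gamma$ we have $\Phi(z)=\tilde\Phi(\tilde z)$. The analytic function $\det D\Phi$ is nonzero at $z_0$, and hence almost everywhere. Thus $\Phi(Z)$ has positive measure. It lies in the image of $\tilde\Phi$, which forces $\tilde K=K$.

By Sard's theorem, the points of $\Gamma$ at which both Jacobians are invertible still have an image of positive measure. Cover them by countably many products $U\times\tilde U$ such that $U$ is a ball, both maps restrict to analytic diffeomorphisms, and $\Phi(U)\subset\tilde\Phi(\tilde U)$. For one product, the first projection $Z_0$ of $\Gamma\cap(U\times\tilde U)$ has positive measure.

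Put $\psi=(\tilde\Phi|_{\tilde U})^{-1}\circ\Phi$ on $U$. The identity in Lemma 3(c) holds on $Z_0^2$, and hence on $U^2$. Therefore $\psi(z)=Mz+b$ with $M$ invertible. The equality $\tilde p(Mx)=p(x)$ holds near zero and extends everywhere.

Finally, take any $(z,\tilde z)\in\Gamma$ and put $y=M^{-1}(\tilde z-b)$. Then $p(z-z')=p(y-z')$ for $z'\in Z_0$, and hence for all $z'$. Since $p$ has no nonzero period, $y=z$. ∎

*Proof of Theorem 1.* (i) Suppose the kernels agree, and let $\Gamma$ be the support of the joint law of $(f,\tilde f)$. Its first projection carries the law of $f$, so it has positive Lebesgue measure. Continuity extends the almost sure equality of kernels to $\Gamma^2$. Proposition 1 gives $\tilde f=Mf+b$ and $p_{\nu'}=p_\nu$. Lemma 1(a) gives equality of the odd parts, and also the converse.

(ii) If $\nu$ is unmirrored, it is the positive part of $\omega_\nu$. Then $\nu'\ge(\omega_{\nu'})_+=\nu$, and both have mass one. Otherwise, $\nu\wedge\nu^-$ is a nonzero symmetric measure. Replacing this part of $\nu$ by a different compactly supported symmetric measure of equal mass preserves $\omega_\nu$.

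(iii) By (ii), $M^\top$ maps the orthant onto itself. It permutes the extreme rays, so it is a permutation matrix times a positive diagonal matrix. Unit variances and centering finish the proof. ∎

**Remark 1 (Unknown personal links).** Suppose the model is compositional and each user has an increasing link $g:\mathbb R\to[0,1]$ with $g(t)+g(-t)=1$ and $g'''(0)<0$. Assume the links are holomorphic and uniformly bounded on a common strip around the real axis. Put $F=-\mathbb E[g'''(0)w^{\otimes3}]$.

The cubic terms in the hypothesis of Lemma 1(b) give $F(B(y,x),x,x)=0$. Differentiate in $x$ along $u$ and then set $y=x$. The term $F(B(x,u),x,x)$ vanishes by the same identity, leaving $F(B(x,x),u,x)=0$. For $x$ with positive entries, $F(\cdot,\cdot,x)$ is positive definite. Hence $B(x,x)=0$ on an open set, and $B=0$. The proof of Lemma 1(c) carries over because the links have limits at $\pm\infty$. Under Assumption 1, Proposition 1 then identifies $K$ and the reward space.

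## C PROOFS OF REWARD SPACE RECOVERY

### C.1 Quantitative stability

**Proposition 2 (Stability of approximate fits).** *For each $R$ there is $C=C(K,\kappa,R)$ with the following property. Let Assumption 2 hold, let $0<\delta\le1/C$, and put $L=\log(1/\delta)$. Suppose the $z_i$ form a $1/(CL^2)$-net of $\Omega$. For every $R$-bounded fit with residual at most $\delta$, there are $M,b$ such that*
$$\|M\|,\|M^{-1}\|\le C,\qquad\max_i|\tilde z_i-Mz_i-b|\le C\delta L^2, \tag{4}$$
$$\sup_{x\in\Omega-\Omega}\big|\nabla^k[p_{\tilde\nu}(Mx)-p_\nu(x)]\big|\le C_k\delta L^{2k+2}\qquad(k\ge0). \tag{5}$$

*Proof.* Given (4), the function in brackets in (5) is $O(\delta L^2)$ at every $z_i-z_j$. These points form a net of $\Omega-\Omega$, so Lemma 2 gives (5) after increasing $C$.

Suppose no constant works in (4). Choose a counterexample for each $C=t\in\mathbb N$, with body $\Omega_t$, true link $p_t$, fitted link $\tilde p_t$, and parameters $\delta_t,L_t$. We will prove (4) on a subsequence with a constant independent of $t$, which is a contradiction.

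*Step 1 (an exact limit).* Pass to a subsequence on which both populations converge weakly, and on which $\Omega_t$ and the sets $\{(z_i,\tilde z_i)\}$ converge in Hausdorff distance. Denote the limits of the sets by $\Omega$ and $\Gamma$. The links converge locally uniformly on a complex neighborhood of $\mathbb R^K$, to $p$ and $\tilde p$.

The limiting true population satisfies the loading conditions of Assumption 2, and $\Gamma$ projects onto $\Omega$. Proposition 1 shows that $\Gamma$ is the graph over $\Omega$ of an invertible affine map. Undo this one map in every fit, transforming the loadings accordingly. We may then assume
$$\max_i|\tilde z_i-z_i|\to0,\qquad p_t\to p,\qquad\tilde p_t\to p.$$

*Step 2 (analytic interpolation of the fit).* By Lemma 1(c) and compactness, there are finitely many $l_a\in\Omega$ such that $\Phi(z)=(p(z-l_a))_a$ has injective derivative throughout $\Omega$. The left inverse $N(z)=(D\Phi^\top D\Phi)^{-1}D\Phi^\top$ is holomorphic near $\Omega$. Choose sample points $l_a^t\to l_a$, with fitted scores $\tilde l_a^t$, and set
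$$\Phi_t(z)=\big(p_t(z-l^t_a)\big)_a,\qquad\tilde\Phi_t(y)=\big(\tilde p_t(y-\tilde l^t_a)\big)_a.$$
Both converge to $\Phi$ uniformly on a complex neighborhood of $\Omega$.

Fix a small $r>0$. For large $t$ and all complex $z$ within $r$ of $\Omega$, the map
$$y\mapsto y-N(z)\big(\tilde\Phi_t(y)-\Phi_t(z)\big)$$
has derivative of norm at most $1/2$ on $\{|y-z|\le r\}$ and moves $z$ by $o(1)$. It has a unique fixed point $\psi_t(z)$ in that ball. As a uniform limit of iterates, $\psi_t$ is holomorphic and real on real inputs. It converges uniformly to the identity. When $z=z_i$, the map moves $\tilde z_i$ by $O(\delta_t)$, so
$$|\psi_t(z_i)-\tilde z_i|=O(\delta_t). \tag{6}$$

*Step 3 (an approximate motion).* For small $r$, the function
$$E_t(z,z')=\tilde p_t(\psi_t(z)-\psi_t(z'))-p_t(z-z')$$
is holomorphic and bounded by two on the complex $r/2$-neighborhood of $\Omega_t^2$. By (6), it is $O(\delta_t)$ on sample pairs. Lemma 2 gives $|\nabla E_t|=O(\delta_tL_t^2)$ on $\Omega_t^2$. The operator $\nabla_z+\nabla_{z'}$ annihilates $p_t(z-z')$. With $G_t=D\psi_t$, we obtain
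$$\sup_{\Omega_t^2}\big|(G_t(z)-G_t(z'))^\top\nabla\tilde p_t(\psi_t(z)-\psi_t(z'))\big|=O(\delta_tL_t^2). \tag{7}$$

*Step 4 (the Jacobian is nearly constant).* Fix $z_0$ in the interior of $\Omega$ and let $a_t=\sup_{\Omega_t}\|G_t-G_t(z_0)\|$. We claim that $a_t=O(\delta_tL_t^2)$. Otherwise, pass to a subsequence with $\delta_tL_t^2/a_t\to0$ and put $H_t=(G_t-G_t(z_0))/a_t$. Then $\sup_{\Omega_t}\|H_t\|=1$, and (7) implies
$$\sup_{\Omega_t^2}\big|(H_t(z)-H_t(z'))^\top\nabla p(z-z')\big|\to0. \tag{8}$$

We may assume that each $H_t(l_a^t)$ converges to a matrix $H_a$. Let $W(z)$ have rows $\nabla p(z-l_a)^\top H_a$. Taking $z'=l_a^t$ in (8) gives $D\Phi\,H_t-W\to0$ uniformly on $\Omega_t$. Hence $\sup_{\Omega_t}\|H_t-H\|\to0$, where $H=NW$ is analytic near $\Omega$.

By convexity, each compact subset of the interior of $\Omega$ eventually lies in $\Omega_t$. On this interior, $H$ is a locally uniform limit of Jacobians, so it is a Jacobian. Its columns are motions by (8). Lemma 3(b) shows that $H$ is constant, and $H(z_0)=0$. By continuity, $\sup_{\Omega_t}\|H\|\to0$. This contradicts $\sup_{\Omega_t}\|H_t\|=1$ and proves the claim.

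Integration along segments puts $\psi_t$ within $O(\delta_tL_t^2)$ of an affine map on $\Omega_t$. Its linear part $G_t(z_0)$ tends to the identity. Combining this with (6) and restoring the coordinates of Step 1 gives (4). ∎

### C.2 Entrywise estimation of the pooled kernel

By convexity and the density bound, a ball of radius $u\le1$ centered in $\Omega$ has probability at least $cu^K$. Chernoff's bound and a union bound over nets at dyadic radii give the following event with probability at least $1-n^{-2}$:

$$\#\{i:|z_i-z|\le u\}\ge cnu^K\qquad\text{for all }z\in\Omega\text{ and }(\log n)^{-3}\le u\le1. \tag{9}$$

On this event, the net condition of Proposition 2 holds for every $\delta\in[1/n,1/C]$. The convex hull of the sample also contains a ball of radius $1/(2\kappa)$.

**Lemma 4 (Denoising).** *Given items satisfying (9), a polynomial time estimator has $\max_{i,j}|\hat P_{ij}-P_{ij}|\le\delta_*$ with probability at least $1-2n^{-2}$.*

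*Proof.* Put $A_{ij}=P_{ij}-\frac12$, so $A^\top=-A$, and let $\xi=\sqrt{n\log n/m}$. Bernstein's theorem applied to $\sigma$ gives a polynomial $q$ of degree $d=\lceil C\log n\rceil$ with $|A_{ij}-q(z_i-z_j)|\le n^{-3}$. Thus $A$ is within $n^{-2}$ in operator norm of a matrix of rank at most $D=\binom{d+K}{K}$.

*Reproducing weights.* Let $g$ be a polynomial of degree at most $d$. By Markov's inequality, $|g|$ is at least half its maximum over $\Omega$ at points of $\Omega$ within $c/d^2$ of a maximizer. By (9),
$$\sup_\Omega|g|\le\Lambda\Big(\frac1n\sum_ig(z_i)^2\Big)^{1/2},\qquad\Lambda=C(\log n)^K.$$
By duality, for each $j$ there is $\alpha_j^*\in\mathbb R^n$ with $|\alpha_j^*|\le\Lambda/\sqrt n$ and $g(z_j)=\sum_i\alpha^*_{ji}g(z_i)$ for all such $g$. In particular,
$$|A(e_j-\alpha_j^*)|\le n^{-2}. \tag{10}$$

*The estimator.* Let $Y$ be the average of $n^2(y-\frac12)e_Ie_J^\top$ over the first half of the records. Its mean is $A$. It is a sum of independent terms of norm $O(n^2/m)$ with total matrix variance $O(n^3/m)$. The matrix Bernstein inequality (Tropp, 2012) gives $\|Y-A\|\le Cn\xi$ with probability at least $1-n^{-2}$. If $\Pi$ projects onto the top $D$ left singular vectors of $Y$, then also $\|\Pi Y-A\|\le Cn\xi$.

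For each of these vectors $u$ and each $j$, the variable $n^2(y-\frac12)u_I\mathbf 1\{J=j\}$ computed from a fresh record has mean $u^\top Ae_j$ and variance at most $n^2/4$. On the second half of the records, take a median of $O(\log n)$ batch means. Its error is at most $C\sqrt n\,\xi$ with probability at least $1-n^{-4}$. A union bound gives vectors $b_j$ with $|b_j-\Pi Ae_j|\le C\sqrt{nD}\,\xi$ for all $j$. Define
$$\alpha_j\in\arg\min_{|\alpha|\le\Lambda/\sqrt n}|\Pi Y\alpha-b_j|,\qquad\hat P_{ij}=\tfrac12+\alpha_i^\top Y\alpha_j.$$

*The error.* By (10) and $\sqrt D\le C\Lambda$, the objective at $\alpha_j^*$ is at most $C\Lambda\sqrt n\,\xi$. Hence
$$|A(\alpha_j-\alpha_j^*)|\le|\Pi Y(\alpha_j-\alpha_j^*)|+2\|A-\Pi Y\|\Lambda/\sqrt n\le C\Lambda\sqrt n\,\xi.$$
Antisymmetry and Cauchy–Schwarz give $|\alpha_i^\top A\alpha_j-\alpha_i^{*\top}A\alpha_j^*|\le C\Lambda^2\xi$. By (10), $\alpha_i^{*\top}A\alpha_j^*=A_{ij}+O(n^{-2})$. Finally, $|\alpha_i^\top(Y-A)\alpha_j|\le C\Lambda^2\xi$. The total is at most $\delta_*$. ∎

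### C.3 The full guarantee

*Proof of Theorem 2(i).* Work on the events of (9) and Lemma 4. Let $C_0\ge1$ be the constant in Proposition 2 for $\kappa$-bounded fits, and set $R=4C_0\kappa$. Next choose $C_1$ large, and then $\delta_0$ small. For large $n$, we have $\delta_*\le\delta_0/100$.

*Initialization.* The true rows of the selected items differ by at least $0.08\,\delta_0$. Since $p_\nu$ is Lipschitz, their scores are $c\delta_0$-separated, so their number is bounded by a constant. The $\kappa$-bounded fits on these items form a compact set containing the truth. A net of constant size therefore contains the fit required in step 2. Replacing both items by their representatives changes $P_{ij}$ by at most $0.24\,\delta_0$. The initial residual is thus at most $\delta_0$.

*Refinement.* Suppose that fit $t$ is $R$-bounded with residual at most $\delta_t$. Let $M_t,b_t$ come from Proposition 2, using the version with constant $C_0$ when $t=0$. The total displacement of each score so far is at most
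$$\sqrt K\sum_{a<t}\eta_a=O\big(\delta_0\log^4(1/\delta_0)\big).$$
The affine maps at times $0$ and $t$ agree to this order on the sample, and hence on a ball of radius $1/(2\kappa)$. For small $\delta_0$, this gives $\|M_t^{-1}\|\le2C_0$. The displacement bound also keeps the next scores within radius $R$.

Consider $u_i=M_tz_i+b_t-z_i^t$, and let $\nu'$ be the law of $M_t^{-\top}w$ rounded to the grid. Its support lies within radius $R$. Rounding changes link values and gradients by $O(1/n)$ on bounded sets. By (4) and (5) with $k=1$, this choice is feasible when $C_1$ is large. It satisfies
$$p_{\nu'}(x_{ij}+u_i-u_j)=P_{ij}+O(1/n).$$
For every feasible point, Taylor's theorem and the constraints give
$$\big|p_{\nu'}(x_{ij}+u_i-u_j)-p_{\nu'}(x_{ij})-g_{ij}\cdot(u_i-u_j)\big|\le C\eta_t^2.$$
Apply this first to the choice above and then to the minimizer. The new residual is at most
$$2\delta_*+O(1/n)+2C\eta_t^2\le3\delta_*+\delta_t/2\le\delta_{t+1}.$$

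The loop ends after $O(\log n)$ rounds with residual at most $12\delta_*$. Proposition 2 gives both error bounds. Each round is a linear program of polynomial size, and solving all numerical subproblems to inverse polynomial accuracy suffices. ∎

*Proof of Theorem 2(ii).* Reveal $z_2,\dots,z_n$. With probability $1-o(1)$, their convex hull contains a ball of radius $1/(2\kappa)$. For a small $u>0$, choose an affine $T'$ with $\max_{i\ge2}|T'\hat z_i-z_i|<u$ whenever one exists, and estimate $z_1$ by $T'\hat z_1$.

Suppose some affine $T$ has error below $u$ on all $n$ items. Then the hull of $T\hat z_2,\dots,T\hat z_n$ contains a ball of radius $1/(4\kappa)$, so $T$ is invertible. The affine map $T'T^{-1}$ is within $2u$ of the identity on that ball. It follows that $|T'\hat z_1-z_1|\le Cu$.

A record involves item 1 with probability at most $2/n$. Moving $z_1$ from $z$ to $z+he_1$ therefore changes the data law by relative entropy at most $Ch^2m/n$, even when loadings are observed. For $h=c\sqrt{n/m}$, the total variation distance is at most $1/2$. The probabilities of error at least $h/2$ at these two positions sum to at least $1/2$.

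Integrate over $z$ in a ball of radius $1/(2\kappa)$ concentric with the ball in Assumption 2. The density bound shows that every estimate of $z_1$ errs by at least $h/2$ with probability at least $c$. Taking $u$ to be a small multiple of $h$ proves the claim. ∎

## D FROM THE REWARD SPACE TO THE DICTIONARY

For the upper bounds, work on the event of Theorem 2(i). Both estimators finish by standardizing each factor with its sample mean and variance. By Hoeffding's inequality, this adds error $O(\sqrt{\log n/n})=O(\varepsilon_n)$ with probability at least $1-1/n$.

### D.1 Sparse populations

*Proof of Theorem 3(i).* Put $\eta=\varepsilon_n(\log n)^{8s+6}$. We may assume $\eta$ is small, since otherwise clipping the output to $[-\kappa,\kappa]$ gives the bound. Let $v=M^{-\top}w$. By (3) and Theorem 2(i), derivatives of $p_{\hat\nu}$ at zero estimate $\mathbb Ev$ and $\mathbb E\,v^{\otimes(4s+3)}$ within $C\eta$.

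For a $K\times K$ matrix $U$, define
$$G(U)=\max_{J\subset[K],\,|J|=s+1}\Big\|\mathbb E\Big[\prod_{j\in J}(Uv)_j\ v^{\otimes(3s+2)}\Big]\Big\|.$$
Sparsity gives $G(M^\top)=0$. Minimize the estimated version of $G$ over a grid of spacing $1/n$, restricting $\|U\|$ and $\|U^{-1}\|$ to twice the bound in Theorem 2(i). This takes polynomial time, and the minimizer satisfies $G(\hat U)\le C\eta$. Put $N=\hat UM^{-\top}$, so $\hat Uv=Nw$.

Fix $S\in\mathcal S$, and write $N_{j,S}$ for row $j$ restricted to $S$. If these rows are nonzero for $j\in J$, contract the tensor in $G(\hat U)$ with
$$(\mathbf 1\cdot w)\prod_{k\in S}w_k^2\ \prod_{j\in J}\frac{N_{j,S}\cdot w_S}{|N_{j,S}|}.$$
This is a form of degree $3s+2$ in $v$ with bounded coefficients. It vanishes for every user whose support is not $S$. For the remaining users, $(Nw)_j=N_{j,S}\cdot w_S$. Condition (2) therefore gives
$$\prod_{j\in J}|N_{j,S}|\le C\eta\qquad\text{whenever }|J|=s+1. \tag{11}$$
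The bound is immediate if one of the rows is zero.

The $K\times s$ block $N_{\cdot,S}$ has smallest singular value at least $c$. Testing it on a unit vector orthogonal to its $s-1$ longest rows shows that its $s$ longest rows all have norm at least $c$. Call their index set $J(S)$. By (11), all other rows of the block are $O(\eta)$. Thus $N_{J(S),S}$ has a bounded inverse. For $j\in J(S)$, there is then $y\in\mathbb R^S$ with $Ny=e_j+O(\eta)$. Consequently, all entries of $N^{-1}e_j$ outside $S$ are $O(\eta)$.

For each $k$, choose $j(k)$ with $|N_{j(k),k}|\ge c$. This index belongs to $J(S)$ for every $S\in\mathcal S$ containing $k$. Separation gives
$$N^{-1}e_{j(k)}=d_ke_k+O(\eta),\qquad c\le|d_k|\le C.$$
In particular, $k\mapsto j(k)$ is a permutation. Since $\hat U^{-\top}M=N^{-\top}$, coordinate $j(k)$ of $\hat U^{-\top}\hat z_i$ equals $d_kf_k(\tau_i)$ plus a constant, up to $O(\eta)$.

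Finally, $\mathbb E(\hat Uv)_{j(k)}=\mathbb Ew_k/d_k+O(\eta)$, and $\mathbb Ew_k\ge\mathbb Ew_k^2/\kappa\ge\kappa^{-2}$. The estimated mean therefore determines the sign of $d_k$. Correct the signs and standardize. ∎

### D.2 Anchored populations

Write $T_d$ for the Chebyshev polynomial of degree $d$.

*Proof of Theorem 3(ii).* Put $\varepsilon=C\varepsilon_n$. Choose a population $\nu'$ satisfying the loading conditions of Assumption 2 and part (ii), and a matrix $M'$ with $\|M'\|,\|M'^{-1}\|\le C$, such that
$$|p_{\hat\nu}(M'x)-p_{\nu'}(x)|\le\varepsilon\qquad\text{for }|x|\le1/\kappa.$$
The truth is feasible. Output the standardized coordinates of $M'^{-1}\hat z_i$. It suffices to show that $N=M^{-1}M'$ is within $C/\log^2(1/\varepsilon)$ of a positively scaled permutation matrix.

*Step 1 (coarse agreement).* The populations $v=N^\top w$ and $w'\sim\nu'$ have links within $2\varepsilon$ on a ball of fixed radius. Along any sequence with $\varepsilon\to0$, subsequential limits have equal links. They then have equal laws, by Lemma 1(a) and the proof of Theorem 1(ii). The anchor masses persist in weak limits, so every limit of $N$ is a positively scaled permutation matrix. Hence $N$ is within $o(1)$ of such a matrix, uniformly over the class. In particular, $\mathbf 1\cdot v$ and $\mathbf 1\cdot w'$ lie in a common interval $[c,C]$.

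*Step 2 (moments).* On each line through zero with real unit direction, the difference of the links extends to a function bounded by two on a fixed complex disk. It is at most $2\varepsilon$ on the real diameter. The two-constants theorem for holomorphic functions bounds it by $C\varepsilon^c$ on the disk of half the radius. Cauchy's estimates, (3), and polarization show that all mixed moments of odd order $k$ differ by at most $C^k\varepsilon^c$.

To handle even orders, approximate $y^{-1/2}$ on $[c^2,C^2]$ by Bernstein's theorem, substitute $y=x^2$, and multiply by $x$. For any $D\ge1$, this gives an odd polynomial $h$ of degree $O(D)$, with coefficients $e^{O(D)}$, such that $|h-1|\le e^{-D}$ on $[c,C]$. Multiplying an even monomial by $h(\mathbf 1\cdot v)$ produces only odd monomials. Thus a polynomial $Q$ of degree at most $2d$ with coefficients $e^{O(d)}$ satisfies
$$|\mathbb EQ(v_j)-\mathbb EQ(w'_j)|\le e^{Cd-D}+e^{C(d+D)}\varepsilon^c.$$
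The right side is at most one when $D$ is a large multiple of $d$ and $d=\lfloor c'\log(1/\varepsilon)\rfloor$ with $c'$ small.

*Step 3 (location of the anchors).* Let $R'$ bound all loadings in both populations, and take $Q(y)=T_d(1-2y/R')^2$. Then $Q\ge0$ and $\mathbb EQ(w'_j)\le1$, so $\mathbb EQ(v_j)\le2$.

If $N_{kj}=-a<0$, the anchors for factor $k$ have $v_j\le-a/\kappa$. They contribute at least $ce^{cd\sqrt a}$ to $\mathbb EQ(v_j)$. Hence all entries of $N$ are at least $-C/d^2$. Exchanging the two populations gives the same bound for $N^{-1}$.

After permuting and positively rescaling, write $N=I+E$ with zero diagonal in $E$. Step 1 gives $\|E\|=o(1)$. The two entrywise bounds and $N^{-1}=I-E+O(\|E\|^2)$ imply $\|E\|\le C/d^2+C\|E\|^2$. Thus $\|E\|\le C/d^2$. ∎

*Proof of Theorem 3(iii).* Let $d\ge2$ and $a=1/(4d^2)$. Let $a=x_0<\dots<x_d=1$ be the Chebyshev extreme points of $[a,1]$. Lagrange interpolation gives $q(0)=\sum_jc_jq(x_j)$ for every polynomial of degree at most $d$. The coefficients alternate in sign and sum to one, and
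$$\sum_j|c_j|=T_d\Big(\frac{1+a}{1-a}\Big)=\cosh\big(2d\operatorname{artanh}\sqrt a\big)\le2.$$
Write $c_j^\pm$ for their positive and negative parts. The measures
$$\delta_0+\delta_a+\sum_jc_j^-\delta_{x_j},\qquad\delta_a+\sum_jc_j^+\delta_{x_j},$$
where $\delta_x$ is a point mass, have equal total mass at most $5/2$. Normalize them to $\lambda_0$ and $\lambda_1$. Their first $d$ moments agree, $\lambda_0(\{0\})\ge2/5$, and $\lambda_1(\{a\})\ge2/5$. Moreover, $\lambda_1$ is supported on $[a,1]$.

Let $f$ be uniform on $[-\sqrt3,\sqrt3]^K$. In model $i\in\{0,1\}$, half the users are divided equally among rewards $f_2,\dots,f_K$. The others have reward $(1-x)f_1+xf_2$ with $x\sim\lambda_i$. Model 0 is anchored in $f$. Model 1 is anchored in the dictionary that replaces $f_1$ by the normalized function $(1-a)f_1+af_2$. Both belong to the class of (ii) for large $\kappa$. On event (9), their dictionaries differ by at least $ca$ in $d_{\rm perm}$.

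Condition on the items and the queried pairs. For a user with parameter $x$, the probability of any string of $\ell$ answers is a product of logistic functions. It is holomorphic in $x$ and bounded by one on a fixed strip. Bernstein's theorem and the matching moments show that its expectations in the two models differ by at most $Ce^{-cd}$.

The total variation distance between the full data laws is therefore at most $Cm2^\ell e^{-cd}$. For $d=\lceil C(\ell+\log m)\rceil$, it is at most $1/4$. The probabilities of error at least $ca/2$ in the two models then sum to at least $3/4-n^{-2}$. ∎

### D.3 Elicitation

*Proof of Corollary 1.* Each target $\gamma(\mathbf 1_G-\frac\Delta2\mathbf 1)$ has norm at most $1/\kappa$, so it lies in $\Omega-\Omega$. By (9), some item pair realizes it within $2(\log n)^{-3}\le\gamma\Delta/8$. Estimated contrasts have error at most $2d_{\rm perm}\le\gamma\Delta/16$. We may therefore take $\eta_1=3\gamma\Delta/16$ and $\eta_2=\gamma\Delta/16$. ∎
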